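# The number of open-loop controls needed for the hybrid optimal control problem with reach time to a target set

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many open-loop controls must be stored so that, from every point of a compact set $X\subset\mathbb R^d$, one of them is $\varepsilon$-optimal for a hybrid control problem. The data are $C^{1,1}$ in the state. All velocities enter the jump sets and the target transversally, and these sets are separated from each other, from the jump destinations and from $X$.

If nearly optimal trajectories reach the target in bounded time with at most $n$ jumps, then $O(\varepsilon^{-(d+\min\{n,d\})/2})$ controls suffice. This order is attained for every $n$ and $d$. If the controller may restart its clock on reaching a jump set, then $O(\varepsilon^{-d/2})$ suffice.

Near a regular, observable optimal trajectory whose control changes at each jump, the exact order is $\varepsilon^{-(d+r)/2}$. Here $r$, assumed locally constant, is the rank of the variation of the jump times under a fixed control. If optimal trajectories avoid the target, the exponent can be any number greater than 1, already for $d=1$.

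## 1. Introduction

The state of a hybrid control system follows a differential equation until it meets a set where it must, or may, jump. Branicky, Borkar and Mitter [3] formulated a general model of this kind. Dharmatti and Ramaswamy [7] proved that its value function is locally Hölder continuous and is the unique viscosity solution of a quasi-variational inequality. Unbounded costs are treated in [2], and regularity of the optimal cost in other hybrid models in [1, 12].

In [10], Ho, O and Hwang added a target set. Their proof of continuity applies one control, on one clock, to two neighbouring initial points, and follows the hitting times under that fixed control. The two trajectories do not jump together, so for a short time one of them receives a control meant for the other side of the jump. In [10] the cost of these intervals is bounded by a multiple of their length.

We ask whether this loss can be avoided by choosing the common control well. Let $N(\varepsilon)$ be the least number of open-loop controls such that every point of a compact set $X\subset\mathbb R^d$ has an $\varepsilon$-optimal one among them. Thus $\log_2N(\varepsilon)$ is the number of bits that an open-loop controller needs about the initial state. For bounded reach times, Lipschitz estimates like those of [10] give $N(\varepsilon)=O(\varepsilon^{-d})$. For smooth problems without jumps, semiconcavity gives $O(\varepsilon^{-d/2})$.

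Under the smoothness, separation and transversality assumptions of section 2, and with bounded reach times, we show that each jump adds at most $1/2$ to the exponent $d/2$, until it reaches $d$. The loss is unavoidable in general. For instance, every problem with one autonomous jump that satisfies the regularity conditions of section 4 has local exponent exactly $(d+1)/2$. The loss disappears if the controller restarts its clock on reaching a jump set.

The order $\varepsilon^{-d/2}$ comes from the approximation of convex bodies by polytopes, due to Dudley [8] and to Bronshtein and Ivanov [4]. Gaubert, McEneaney and Qu [9] obtained it for max-plus approximation of value functions. Colonius and Kawan [6] count the open-loop controls needed to keep a set invariant, and our lower bounds use volume as theirs do. Semiconcavity for exit time problems is proved in [5]. The mismatch of jump times is well known in hybrid tracking; Saccon, van de Wouw and Nijmeijer [13] handle it by extending the reference past each jump, which is close to our restarted clock. We know of no earlier determination of the order of $N(\varepsilon)$ for systems with state-triggered jumps.

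Section 2 gives the model and two stability estimates. Section 3 proves the upper bounds. Section 4 finds the exact order near a regular trajectory and shows that the upper bounds are sharp. Section 5 treats an example whose optimal trajectories never reach the target.

## 2. Mathematical preliminaries

The state space $\Omega$ is a disjoint union of finitely many Euclidean spaces, called modes. Between jumps,
$$\dot y(t)=f(y(t),u(t)),\qquad u(t)\in U. \tag{2.1}$$
We write $A$ for the autonomous jump set, $C$ for the controlled jump set, $D$ for the destination set and $\Gamma$ for the target. Put $S=A\cup C\cup\Gamma$. The following assumptions hold throughout.

($A_1$) In each mode, each of $A,C,\Gamma$ is empty or is the closure of an open set with compact $C^2$ boundary. The set $D$ is closed. Any two of $A,C,\Gamma,D$ are at distance at least $\beta>0$.

($A_2$) The control sets $U$ and $V_1$ are compact metric spaces. For each $v\in V_1$, the transition map $g(\cdot,v)$ sends each mode into a single mode and sends $A$ into $D$.

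($A_3$) The maps $f(x,u)$, $g(x,v)$ and the costs $K(x,u)$, $C_a(x,v)$, $C_c(x,z)$, $h(x)$ are defined for all $x\in\Omega$, bounded and continuous. Their derivatives in $x$ are bounded and Lipschitz in $x$, uniformly in the other variable. We write $|f|\le F$ and $|D_xf|\le L$.

($A_4$) There is $\xi_0>0$ such that $f(x,u)\cdot\eta(x)\le-2\xi_0$ for all $x\in\partial S$ and $u\in U$. Here $\eta$ is the outward unit normal of $S$.

Compared with [10], we take finitely many modes, require $C^{1,1}$ data, and separate $D$ from $C$.

An open-loop hybrid control, or **schedule**, is $\theta=(u(\cdot),(v_i),(\xi_j,z_j))$, with $u$ measurable, $v_i\in V_1$, increasing times $\xi_j$ and $z_j\in D$. The state follows (2.1). At its $i$th arrival in $A$, at time $\tau_i$ and point $x_i$, it jumps to $x_i'=g(x_i,v_i)$. At time $\xi_j$ it jumps to $z_j$. Everything stops at the time $\bar t\le\infty$ of arrival in $\Gamma$. The cost from $x$ is
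$$J(x,\theta)=\int_0^{\bar t}e^{-\lambda t}K(y,u)\,dt+\sum_i e^{-\lambda\tau_i}C_a(x_i,v_i)+\sum_{\xi_j<\bar t}e^{-\lambda\xi_j}C_c(y(\xi_j^-),z_j)+e^{-\lambda\bar t}h(y(\bar t)),$$
where $\lambda>0$ and the last term is absent if $\bar t=\infty$. We put $J=+\infty$ if a controlled jump is called for outside $C$.

Successive jumps are at least $\beta/F$ apart. Hence all finite costs are uniformly bounded, and so is $V(x)=\inf_\theta J(x,\theta)$.

Up to its first visit to $C\cup\Gamma$, a trajectory is divided by its jumps into **legs**. Its **events** are the jumps between these legs, together with its first entry into $C$, if there is one. Arrival in $\Gamma$ is not an event.

A **plan** $\pi=((u_1,v_1),(u_2,v_2),\dots;\theta')$ restarts the clock at each event. On the $i$th leg it applies $u_i:[0,\infty)\to U$, with time counted from the start of that leg. If the leg ends in $A$, it uses $v_i$. If the leg ends in $C$, it starts the schedule $\theta'$. From a single initial point, plans and schedules produce the same trajectories, so they have the same value function.

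Let $X$ be a compact subset of a mode $\mathbb R^d$, disjoint from $S$. Define
$$N(\varepsilon)=\min\Big\{\#\Theta:\ \Theta\text{ is a set of schedules with }\min_{\theta\in\Theta}J(x,\theta)\le V(x)+\varepsilon\text{ for all }x\in X\Big\}.$$
Define $N^*(\varepsilon)$ in the same way with plans.

Constants in $O(\cdot)$ and $\asymp$, and thresholds of smallness, may depend on the data, on $X$ and on a bound $T$ for the duration of the trajectories. They never depend on the controls. All legs considered start near $X$ or near $D$, hence at a distance from $S$ that is bounded below.

The next two lemmas adapt Lemma 1 and Theorem 3 of [10]. We include the proofs because we also need to shift the controls in time.

**Lemma 1:** There is $\delta_*>0$ such that, if $0<\operatorname{dist}(x,S)\le\delta_*$, the first hitting time $t(x,u)$ of $S$ satisfies
$$\operatorname{dist}(x,S)/F\le t(x,u)\le\operatorname{dist}(x,S)/\xi_0$$
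for every control $u$. Consequently, a solution of (2.1) that first meets $S$ at time $t$ satisfies
$$\operatorname{dist}(y(s),S)\ge\min\{\delta_*,\,\xi_0(t-s)\},\qquad s\le t. \tag{2.2}$$

**(Proof)** Choose $\delta_*$ with $L\delta_*\le\xi_0$. Let $z$ be a point of $S$ nearest to $y(s)\notin S$. While the distance is at most $\delta_*$, for almost every $s$ we have
$$\frac{d}{ds}\operatorname{dist}(y(s),S)\le f(y(s),u(s))\cdot\eta(z)\le-2\xi_0+L\delta_*\le-\xi_0 .$$
This gives the upper bound, and (2.2) follows from it. The lower bound follows from $|f|\le F$. □

By ($A_4$), solutions of (2.1) cannot leave $C$. Suppose the trajectory of a plan enters $C$ and reaches $\Gamma$ by time $T$. Then $\theta'$ has a first controlled jump $(\xi_1,z_1)$, with $\xi_1\le T$. For every $w\in C$ in that mode,
$$J(w,\theta')=\int_0^{\xi_1}e^{-\lambda t}K(y_w,u')\,dt+e^{-\lambda\xi_1}\big(C_c(y_w(\xi_1),z_1)+c'\big). \tag{2.3}$$
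Here $y_w$ solves (2.1) from $w$ with the control $u'$ of $\theta'$, and the remaining cost $c'$ does not depend on $w$. The right side is defined on the whole mode and has $C^{1,1}$ norm $O(1)$.

Now let the trajectory of a plan $\pi$ from $w$ reach $\Gamma$ by time $T$, and let its legs end at $\tau_1<\dots<\tau_m$. It has $k=m-1$ events if the last leg ends in $\Gamma$, and $k=m$ events if it ends in $C$. For $s=(s_1,\dots,s_k)$, let $\pi[s]$ be the schedule that has the discrete controls of $\pi$ and starts $u_1$ at time $0$, $u_{i+1}$ at time $s_i$ for $i<m$, and $\theta'$ at time $s_m$ if $k=m$.

**Lemma 2:** There is a constant $M_0$ with the following property for small $\delta$. Suppose that $|w'-w|\le\delta$ and $|s_i-\tau_i|\le\delta$ for $i<m$. If $k=m$, suppose also that $M_0\delta\le s_m-\tau_m\le(M_0+1)\delta$.

Then the trajectory of $\pi[s]$ from $w'$ has $m$ legs. Their end times and end points are within $O(\delta)$ of those of $\pi$ from $w$. The two states differ by $O(\delta)$ whenever both are on the same leg, and
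$$|J(w',\pi[s])-J(w,\pi)|=O(\delta). \tag{2.4}$$

**(Proof)** Call the original trajectory $y$ and the new one $\tilde y$. Put $s_0=\tau_0=0$. We show by induction that, for some $0\le\sigma=O(\delta)$, the point $\tilde y(s_{i-1}+\sigma)$ is on the $i$th leg and within $O(\delta)$ of $y(\tau_{i-1}+\sigma)$. For $i=1$ take $\sigma=0$.

For $\sigma\le t\le\tau_i-\tau_{i-1}-2\delta$, both $\tilde y(s_{i-1}+t)$ and $y(\tau_{i-1}+t)$ are driven by $u_i(t)$. By Gronwall's inequality they stay $O(\delta)$ apart until $\tilde y$ meets $S$. By (2.2), this does not happen before $t=\tau_i-\tau_{i-1}-M\delta$, if $M$ is a large constant.

At that time $\tilde y$ is within $O(\delta)$ of $y(\tau_i^-)$. By Lemma 1 it meets $S$ after a further time $O(\delta)$, whatever control is applied. By ($A_1$) it meets the same one of $A,C,\Gamma$ as $y$ does. If $i<m$, it jumps to a point of $D$ within $O(\delta)$ of $y(\tau_i^+)$, and then cannot meet $S$ for a time $\beta/F$. This gives the claim for $i+1$.

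If $k=m$, apply this argument first with $s_m=\infty$. It shows that $\tilde y$ enters $C$ before $\tau_m+M_0\delta$, for some constant $M_0$. For the stated $s_m$, the point $\tilde y(s_m)$ is therefore in $C$ and within $O(\delta)$ of $y(\tau_m^-)$, so (2.3) applies.

Outside a set of times of length $O(\delta)$, we have matched equal control values at states and times $O(\delta)$ apart. The jump costs and the final costs also differ by $O(\delta)$. This proves (2.4). □

We fix a function $b$ of bounded $C^2$ norm that equals the signed distance to $\partial S$ near $\partial S$, with positive sign outside $S$.

## 3. Upper bounds for the number of controls

The following theorem assumes neither differentiability of $V$ nor existence of optimal controls.

**Theorem 1:** Assume ($A_1$)–($A_4$). Suppose there are $T$ and $n$ such that, for every $x\in X$ and $\varepsilon>0$, some $\varepsilon$-optimal trajectory from $x$ reaches $\Gamma$ by time $T$ and has at most $n$ events. Then, as $\varepsilon\to0$,
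$$N^*(\varepsilon)=O(\varepsilon^{-d/2}),\qquad N(\varepsilon)=O\big(\varepsilon^{-(d+\min\{n,d\})/2}\big). \tag{3.1}$$

*Remark 1. A trajectory that reaches $\Gamma$ has no more events than jumps. The hypothesis holds for some $T$ and $n$ if all costs are nonnegative and $\lambda\sup_XV<\inf K$. Indeed, then $\lambda J\ge(1-e^{-\lambda\bar t})\inf K$ bounds $\bar t$ for nearly optimal trajectories.*

**(Proof)** We first show that one control can follow a given leg from a whole ball, with cost at most an affine function plus a second order error. The multiplier $\mu$ below is the one in the usual transversality condition of the maximum principle; compare [5, 12].

**Lemma 3:** Let the solution $y$ of (2.1) from $x$ with control $u$ first meet $S$ at time $t\le T$, at the point $\bar x$. Let $\varphi$ have $C^{1,1}$ norm $O(1)$, and put
$$c=\int_0^te^{-\lambda s}K(y,u)\,ds+e^{-\lambda t}\varphi(\bar x).$$
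There is a vector $p=O(1)$, and for each small $\rho>0$ a control $u^\rho$, with the following property. From every $w$ with $|w-x|\le\rho$, the solution $\tilde y$ with control $u^\rho$ first meets $S$ at a time $t_w=t+O(\rho)$ and a point $\bar w=\bar x+O(\rho)$, and
$$\int_0^{t_w}e^{-\lambda s}K(\tilde y,u^\rho)\,ds+e^{-\lambda t_w}\varphi(\bar w)\le c+p\cdot(w-x)+O(\rho^2). \tag{3.2}$$

**(Proof of lemma)** Let $u^*$ attain
$$\mu=\min_{\omega\in U}\frac{K(\bar x,\omega)-\lambda\varphi(\bar x)+D\varphi(\bar x)\cdot f(\bar x,\omega)}{-\eta(\bar x)\cdot f(\bar x,\omega)} .$$
By ($A_4$), $\mu=O(1)$. Put $\hat\varphi=\varphi+\mu b$ and $Q=K-\lambda\hat\varphi+D\hat\varphi\cdot f$. Then $\hat\varphi=\varphi$ on $\partial S$, the function $Q$ is Lipschitz in the state, and
$$Q(\bar x,\omega)\ge0\quad(\omega\in U),\qquad Q(\bar x,u^*)=0. \tag{3.3}$$

For a control $\omega(\cdot)$, let $y_w$ solve (2.1) from $w$, ignoring $S$, and set
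$$\Psi(w,s,\omega)=\int_0^se^{-\lambda\sigma}K(y_w,\omega)\,d\sigma+e^{-\lambda s}\hat\varphi(y_w(s)).$$
Then $\partial_s\Psi=e^{-\lambda s}Q(y_w(s),\omega(s))$ almost everywhere. The function $\Psi(\cdot,t,u)$ has $C^{1,1}$ norm $O(1)$ and equals $c$ at $x$. Let $p$ be its gradient at $x$. Note that $p$ does not depend on $\rho$.

Put $t_\rho=t-2e^{LT}\rho/\xi_0$. Let $u^\rho=u$ before $t_\rho$ and $u^\rho=u^*$ afterwards. Up to time $t_\rho$ we have $|\tilde y-y|\le e^{LT}\rho$, so $\tilde y$ does not meet $S$, by (2.2). Since $\tilde y(t_\rho)=\bar x+O(\rho)$, Lemma 1 gives the claims on $t_w$ and $\bar w$.

The intervals $[t_\rho,t_w]$ and $[t_\rho,t]$ have length $O(\rho)$. On them, the solutions from $w$ with controls $u^\rho$ and $u$ respectively stay within $O(\rho)$ of $\bar x$. Thus (3.3) gives
$$\Psi(w,t_w,u^\rho)\le\Psi(w,t_\rho,u)+O(\rho^2)\le\Psi(w,t,u)+O(\rho^2).$$
The left side is that of (3.2). Taylor's formula for the right side finishes the proof. □

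*Step 1: one plan for a ball.* For each $x\in X$ fix an $\varepsilon$-optimal trajectory as in the hypothesis. Let its $i$th leg run from $x_{i-1}'$ to $x_i$, for $1\le i\le m$, where $x_0'=x$. Let $c_i$ be its remaining cost at the start of that leg, discounted from that moment.

Apply Lemma 3 to the legs in reverse order, obtaining vectors $p_m,\dots,p_1$. On the last leg take $\varphi=h$ if it ends in $\Gamma$, and take the function (2.3) if it ends in $C$. On leg $i<m$ take
$$\varphi(w)=C_a(w,v_i)+c_{i+1}+p_{i+1}\cdot(g(w,v_i)-x_i').$$

A ball of radius $\rho$ about $x_{i-1}'$ is carried by the modified leg and the jump into a ball of radius $O(\rho)$ about $x_i'$. We use this larger radius on the next leg. Since $m\le n+1$, all radii are $O(\rho)$.

Combining the inequalities (3.2), we get a vector $p(x)=p_1=O(1)$ and, for each small $\rho$, a plan $\pi_{x,\rho}$ with
$$J(w,\pi_{x,\rho})\le V(x)+\varepsilon+p(x)\cdot(w-x)+O(\rho^2),\qquad|w-x|\le\rho. \tag{3.4}$$
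Its event times and its arrival time from $w$ are within $O(\rho)$ of those of the fixed trajectory.

Taking $\rho=|w-x|$, we find a constant $M$ such that
$$V(w)\le V(x)+\varepsilon+p(x)\cdot(w-x)+M|w-x|^2,\qquad x,w\in X. \tag{3.5}$$
When $|w-x|$ is not small, this follows from the boundedness of $V$ and $p$.

*Step 2: choice of the balls.* We use the idea of [4, 8], in the form of Minty's parametrization [11]. Put $q(x)=(2M+1)x-p(x)$. Adding (3.5) to the same inequality with $x$ and $w$ exchanged gives
$$(q(w)-q(x))\cdot(w-x)\ge|w-x|^2-2\varepsilon .$$
Define the cell $X_x=\{w\in X:|q(w)-q(x)|\le\sqrt\varepsilon\}$. For $w\in X_x$ we get $|w-x|\le2\sqrt\varepsilon$, and hence $|p(w)-p(x)|=O(\sqrt\varepsilon)$. The exchanged form of (3.5) now yields
$$V(x)+p(x)\cdot(w-x)\le V(w)+O(\varepsilon),\qquad w\in X_x. \tag{3.6}$$

By (3.4) and (3.6), the plan $\pi_x=\pi_{x,2\sqrt\varepsilon}$ is $O(\varepsilon)$-optimal on $X_x$. The set $q(X)\subset\mathbb R^d$ is bounded independently of $\varepsilon$, so $O(\varepsilon^{-d/2})$ cells cover $X$. After rescaling $\varepsilon$, this proves the bound for $N^*$.

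*Step 3: from plans to schedules.* Fix a cell $X_x$, and let $k\le n$ be the number of events. For $w\in X_x$ choose $s\in\varepsilon\mathbb Z^k$ satisfying the conditions of Lemma 2 for $\pi_x$, with $\delta=\varepsilon$. Then $\pi_x[s]$ is $O(\varepsilon)$-optimal at $w$. The event times vary by $O(\sqrt\varepsilon)$ on the cell, so only $O(\varepsilon^{-k/2})$ vectors $s$ occur.

Alternatively, choose an $\varepsilon$-net of $X_x$ with $O(\varepsilon^{-d/2})$ points, and one such $s$ for each of them. By (2.4), (3.4) and (3.6), each point of the cell has an $O(\varepsilon)$-optimal schedule among these.

So $O(\varepsilon^{-\min\{n,d\}/2})$ schedules suffice for each cell, and (3.1) follows. □

## 4. The exact order near a regular trajectory

Let the trajectory $y$ of a schedule $\theta$ from $x$ avoid $C$, make $n$ autonomous jumps and reach $\Gamma$ by time $T$. Define matrices $Z(t)$ by
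$$Z(0)=\mathrm{Id},\qquad\dot Z=D_xf(y,u)Z,\qquad Z(\tau_i^+)=D_xg(x_i,v_i)Z(\tau_i^-).$$
Define a linear map $\Lambda:\mathbb R^d\to\mathbb R^n$ by
$$(\Lambda\zeta)_i=\eta(x_i)\cdot Z(\tau_i^-)\zeta. \tag{4.1}$$

When $u$ is discontinuous, the jump times need not be differentiable in $x$. The next lemma shows that $\Lambda$ nevertheless measures their variation.

**Lemma 4:** For small $\zeta$, let $\tilde y$ be the trajectory of the same schedule from $x+\zeta$, with jump times $\tilde\tau_i$. Put $\Delta=\sum_i|\tilde\tau_i-\tau_i|$. Then
$$|\Lambda\zeta|=O(\Delta+|\zeta|^2),\qquad\Delta=O(|\Lambda\zeta|+|\zeta|^2). \tag{4.2}$$
Whenever both trajectories are on the same leg,
$$\tilde y(t)-y(t)=Z(t)\zeta+O(\Delta+|\zeta|^2). \tag{4.3}$$

**(Proof)** We may regard $\theta$ as $\pi[\tau_1,\dots,\tau_n]$, with $u_i=u(\tau_{i-1}+\cdot)$. Let $I_i$ be the interval on which both trajectories are on leg $i$. Lemma 2 gives $\Delta=O(|\zeta|)$, and $\tilde y-y=O(|\zeta|)$ on $I_i$. Put
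$$\Delta_i=|\tilde\tau_i-\tau_i|,\qquad \gamma_i=|\zeta|^2+\sum_{j<i}\Delta_j,\qquad R=\tilde y-y-Z\zeta .$$

We prove by induction that $R=O(\gamma_i)$ on $I_i$. There we have $|\dot R|\le L|R|+O(|\zeta|^2)$, so it suffices to check the left endpoint. For $i=1$ we have $R(0)=0$.

Suppose the claim holds for some $i\le n$. At the right endpoint of $I_i$, just before the first of the two jumps, $Db(y)=\eta(x_i)+O(|\zeta|)$ and $Z=Z(\tau_i^-)+O(|\zeta|)$. Hence
$$b(\tilde y)-b(y)=(\Lambda\zeta)_i+O(\gamma_i).$$
One of $b(y)$, $b(\tilde y)$ is zero. By Lemma 1 the other lies between $\xi_0\Delta_i$ and $F\Delta_i$. Therefore
$$|(\Lambda\zeta)_i|=O(\gamma_{i+1}),\qquad\Delta_i=O(|(\Lambda\zeta)_i|+\gamma_i). \tag{4.4}$$

Between $I_i$ and $I_{i+1}$, each of $y,\tilde y,Z$ jumps once and otherwise moves by $O(\Delta_i)$. Taylor's formula for $g$ thus gives $R=O(\gamma_{i+1})$ at the left endpoint of $I_{i+1}$. This proves (4.3), and (4.2) follows from (4.4) by induction. □

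For the rest of this section, $U$ lies in a Euclidean space, and $f$ and $D_xf$ are Lipschitz in $(x,u)$. Fix $x_0\notin S$ and an optimal trajectory $y_0$ from $x_0$. Suppose it avoids $C$, jumps from $x_i$ to $x_i'=g(x_i,v_i)$ for $1\le i\le n$, and reaches $\Gamma$. Denote its maps by $Z_0$ and $\Lambda_0$. We call $y_0$ **regular** if the following four conditions hold.

($R_1$) Near the closed legs of $y_0$, outside $\operatorname{int}S$, the function $V$ is the restriction of a $C^1$ function. On the same region there is a $C^1$ feedback $\kappa$ with values in $U$ such that
$$E(y,u):=K(y,u)+DV(y)\cdot f(y,u)-\lambda V(y)\asymp|u-\kappa(y)|^2,\qquad u\in U.$$

($R_2$) For $y\in\partial A$ near $x_i$, the quantity $E_a(y,v):=C_a(y,v)+V(g(y,v))-V(y)$ vanishes for $v=v_i$. It is bounded below by a positive constant for $v\ne v_i$.

($R_3$) The optimal control changes at each jump: $\kappa(x_i)\ne\kappa(x_i')$.

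($R_4$) (observability) If $\Lambda_0\zeta=0$ and $D\kappa(y_0(t))Z_0(t)\zeta=0$ on all legs, then $\zeta=0$.

*Remark 2. Condition ($R_1$) holds in the familiar situation where $V$ is $C^2$ on this region, $f$ and $K$ are $C^2$, $f$ is affine in $u$, $K$ is uniformly convex in $u$, and the minimizing control is interior to a convex $U$. Condition ($R_4$) says that every displacement of $x_0$ changes a jump time or the desired control to first order.*

For $x$ near $x_0$, the feedback $\kappa$ and the controls $v_i$ produce a trajectory $y_x$ near $y_0$. Let $\theta_x$ be the schedule with $u(t)=\kappa(y_x(t))$, kept constant after arrival. Let $\Lambda(x)$ be its map (4.1).

**Theorem 2:** Assume ($A_1$)–($A_4$), and let $y_0$ be regular. Let $X$ be a sufficiently small closed ball about $x_0$, and put $r=\operatorname{rank}\Lambda_0$. The following hold as $\varepsilon\to0$.

1) $N(\varepsilon)\ge c\,\varepsilon^{-(d+r)/2}$ for some $c>0$.

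2) If $\Lambda(x)$ has rank $r$ for all $x$ near $x_0$, then $N(\varepsilon)\asymp\varepsilon^{-(d+r)/2}$.

3) If the vanishing of $D\kappa(y_0(t))Z_0(t)\zeta$ on the first leg already implies $\zeta=0$, then $N^*(\varepsilon)\asymp\varepsilon^{-d/2}$.

*Remark 3. The rank is locally constant whenever $r=\min\{n,d\}$. Since $Z_0$ is invertible on the first leg, $n=1$ always gives $r=1$, and the exponent is then $(d+1)/2$.*

**(Proof)** Suppose a trajectory stays in the region of ($R_1$) up to time $t$. Differentiating $e^{-\lambda s}V(y(s))$ on each leg, and bounding the remaining cost below by $V$, we obtain
$$J(x,\theta)-V(x)\ge\int_0^te^{-\lambda s}E(y,u)\,ds+\sum_{\text{jumps up to }t}e^{-\lambda\tau}E_a(y(\tau^-),v). \tag{4.5}$$
Equality holds if $t$ is the arrival time. In particular $\theta_x$ is optimal from $x$, and $y_0=y_{x_0}$.

We first prove 1). For an arbitrary schedule $\theta$, put
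$$X_\theta=\{x\in X:J(x,\theta)\le V(x)+\varepsilon\}.$$
Below, $o(1)$ denotes a quantity that tends to zero with $\varepsilon$ and the radius of $X$, uniformly in $\theta$.

Let $x\in X_\theta$, with trajectory $y$, and let $T$ exceed the arrival time of $y_0$. As long as $t\le T$ and $y$ stays in the region of ($R_1$), inequality (4.5) gives
$$\int_0^t|u-\kappa(y)|^2\,ds=O(\varepsilon). \tag{4.6}$$
So $y$ solves $\dot y=f(y,\kappa(y))$ up to an error $O(\sqrt\varepsilon)$ in $L^1$. By Gronwall's inequality and Lemma 1, its first leg stays in that region and is $o(1)$-close to the first leg of $y_0$, as is its end time. By ($R_2$) and (4.5), it must then use $v_1$.

Repeating this argument, we see that $y$ makes $n$ jumps and reaches $\Gamma$, that all its legs are $o(1)$-close to those of $y_0$, and that (4.6) holds up to arrival. The coefficients $D_xf(y,u)$ are then $o(1)$-close in $L^1$ to those of $y_0$ on the common part of each leg. Hence $\Lambda=\Lambda_0+o(1)$, and $Z=Z_0+o(1)$ on those common parts.

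By ($R_4$) and finite dimensionality, there is a finite union $I$ of compact intervals, interior to the legs of $y_0$, such that
$$\zeta\mapsto|\Lambda_0\zeta|+\|D\kappa(y_0)Z_0\zeta\|_{L^2(I)}$$
is a norm. Therefore, for some fixed $c>0$,
$$|\Lambda\zeta|+\|D\kappa(y)Z\zeta\|_{L^2(I)}\ge c|\zeta|. \tag{4.7}$$
Also, $\Lambda$ has $r$ singular values bounded below by a positive constant.

Now let $x+\zeta$ be another point of $X_\theta$, with trajectory $\tilde y$. Both trajectories satisfy (4.6) with the same $u$. So, up to the earlier arrival time,
$$\int|\kappa(\tilde y)-\kappa(y)|^2\,dt=O(\varepsilon). \tag{4.8}$$
Between their $i$th jump times, one state is near $x_i$ and the other is near $x_i'$. By ($R_3$) the integrand is then bounded below. Thus $\Delta=O(\varepsilon)$, and (4.2) gives
$$|\Lambda\zeta|=O(\varepsilon+|\zeta|^2). \tag{4.9}$$

On $I$, formula (4.3) gives $\kappa(\tilde y)-\kappa(y)=D\kappa(y)Z\zeta+O(\varepsilon)+o(1)|\zeta|$. Together with (4.7)–(4.9), this yields $c|\zeta|\le O(\sqrt\varepsilon)+o(1)|\zeta|$. For a small ball $X$ we conclude that
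$$|\zeta|=O(\sqrt\varepsilon),\qquad|\Lambda\zeta|=O(\varepsilon).$$

Hence $X_\theta$ lies in a box with $r$ sides $O(\varepsilon)$ and $d-r$ sides $O(\sqrt\varepsilon)$. Such a box has volume $O(\varepsilon^{(d+r)/2})$. The sets $X_\theta$ of a family realizing $N(\varepsilon)$ cover $X$, so 1) follows.

Next we prove 2). Apply $\theta_x$ from $x+\zeta$, and use (4.5) with equality. While the two trajectories are on the same leg, $E=O(|\zeta|^2)$ by ($R_1$) and Lemma 2. The same holds after $y_x$ has arrived. Between corresponding jump times $E$ is bounded, and all terms $E_a$ vanish. So (4.2) gives
$$J(x+\zeta,\theta_x)-V(x+\zeta)=O(|\zeta|^2+|\Lambda(x)\zeta|). \tag{4.10}$$

The map $x\mapsto\Lambda(x)$ is Lipschitz. Indeed, the legs of $y_x$ and their durations are Lipschitz in $x$, by Gronwall's inequality and Lemma 1, and $D_xf(y,\kappa(y))$, $D_xg$ and $\eta$ are Lipschitz in the state.

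Cover $X$ by $O(\varepsilon^{-d/2})$ balls of radius $\sqrt\varepsilon$ with centres in $X$. Let $B$ be one of them, with centre $z$. Since $\Lambda(z)$ has rank $r$, we can select $O(\varepsilon^{-r/2})$ points of $B\cap X$ whose images form an $\varepsilon$-net of $\Lambda(z)(B\cap X)$. For each $w\in B\cap X$, one selected point $x$ then satisfies
$$|\Lambda(x)(w-x)|\le|\Lambda(z)(w-x)|+O(\varepsilon)=O(\varepsilon).$$
By (4.10), $\theta_x$ is $O(\varepsilon)$-optimal at $w$. This gives the upper bound in 2).

Finally we prove 3). The upper bound is in Theorem 1. On the first leg a plan acts as a schedule, and $\tilde y-y=Z\zeta+O(|\zeta|^2)$. By the hypothesis of 3), inequality (4.7) holds without the term $|\Lambda\zeta|$, for some $I$ inside that leg. Then (4.8) on $I$ shows that the points of $X$ at which a given plan is $\varepsilon$-optimal form a set of diameter $O(\sqrt\varepsilon)$. Comparing volumes gives the lower bound. □

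**Corollary:** For all $d\ge1$ and $n\ge0$ there is a problem with smooth data that satisfies the hypotheses of Theorem 1 and has
$$N^*(\varepsilon)\asymp\varepsilon^{-d/2},\qquad N(\varepsilon)\asymp\varepsilon^{-(d+\min\{n,d\})/2}.$$

**(Proof)** Take $n+1$ copies of $\mathbb R^d$. The closed unit ball is $A$ in the first $n$ modes and $\Gamma$ in the last. In each mode, $D$ is the closed unit ball about $3e_1$. Let $C$ be empty and $V_1$ a single point.

Let $\sigma:\mathbb R^d\to\bar B(0,5)$ be smooth and compactly supported, with $\sigma(y)=y$ for $|y|\le4$. Let $U=[0,1]\times\bar B(0,5)$, and write $u^0$ for the first coordinate of $u$. In mode $i$ put
$$f(y,u)=-(1+u^0)\sigma(y),\qquad\kappa(y)=(i\bmod2,\ \sigma(y)),\qquad K(y,u)=|u-\kappa(y)|^2 .$$
The jump from mode $i\le n$ leads to mode $i+1$, by
$$g(y)=3e_1+(\sigma_2(y),\dots,\sigma_d(y),0).$$
All other costs are zero. Then $V=0$ and $E=K$.

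The optimal trajectory from $x_0=3e_1$ in the first mode runs from $3e_1$ to $e_1$ in each mode. It satisfies ($R_1$)–($R_3$). Since $D\kappa$ is injective along it, ($R_4$) and the hypothesis of 3) hold too.

Each leg multiplies $Z_0$ by $1/3$, and each jump shifts the coordinates. So $(\Lambda_0\zeta)_i=3^{-i}\zeta_i$ for $i\le\min\{n,d\}$. The rank is $\min\{n,d\}$, and Theorem 2 applies. □

## 5. Optimal trajectories that avoid the target set

The estimates of [10] allow the distance between two trajectories to grow by a fixed factor at each jump, even when the transition map is constant in the state. In the next example no nearly optimal schedule can suppress this growth. It shows that the reach hypothesis of Theorem 1 cannot be dropped.

**Theorem 3:** Let $a>\lambda>0$. There is a problem satisfying ($A_1$)–($A_4$), with one-dimensional modes and a compact interval $X$, such that $f$ is nonincreasing in the state, $g$ is independent of the state, $\Gamma$ can be reached from $X$ in bounded time, $V=0$ on $X$, and
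$$N^*(\varepsilon)=O(\varepsilon^{-1/2}),\qquad N(\varepsilon)\asymp\varepsilon^{-a/\lambda}.$$

**(Proof)** Take two copies of $\mathbb R$, with $A=[1,\infty)$ in the first and $\Gamma=[1,\infty)$ in the second. Let $D$ consist of the two origins, and let $C$ be empty. Put $U=[0,1]$ and $V_1=\{0,1\}$.

The control $v=0$ sends the state to the origin of the first mode at cost $0$. The control $v=1$ sends it to the origin of the second mode at cost $2$. In the second mode $f=1$ and $K=h=0$. In the first mode, for $0\le y\le1$, put
$$f(y,u)=\psi(y-u),\qquad K(y,u)=(y-u)^2,\qquad\psi(s)=\exp\Big(-as+\frac a{2\pi}\sin2\pi s\Big).$$
Extend these formulas by replacing $y$ with a smooth nondecreasing function that equals $y$ on $[0,1]$ and is constant near $\pm\infty$.

We have $\psi'\le0$, $\psi(0)=1$ and $\psi'(0)=0$. The feedback $u=y$ with $v=0$ costs nothing, so $V=0$ on $[0,1]$. Let $X=[0,1/2]$ in the first mode.

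For $x\in X$, consider the plan with $u_1(t)=\min\{x+t,1\}$, with $u_i(t)=\min\{t,1\}$ for $i>1$, and with all $v_i=0$. The flow does not increase distances, so from $w\in X$ the first leg costs $O(|w-x|^2)$. The other legs cost nothing. This proves the bound for $N^*$.

Now fix any control $u$ and take all $v_i=0$. Let $Y(t)$ be $y(t)$ plus the number of jumps made so far, so that $y$ is the fractional part $\{Y\}$. Put
$$H(Y)=\int_0^Ye^{a\{s\}}\,ds,\qquad P=H(Y).$$
The map $H$ is bi-Lipschitz, and
$$\dot P=G(P,u):=\exp\Big(au+\frac a{2\pi}\sin2\pi\big(H^{-1}(P)-u\big)\Big).$$
The field $G$ is positive, Lipschitz in $P$, and periodic with period $H(1)$. So its flow $\Phi_t$ is increasing and Lipschitz, and commutes with translation by $H(1)$.

Off the discrete set $H(\mathbb Z)$,
$$\partial_PG=a\,\psi(y-u)\cos2\pi(y-u)=a+O(K(y,u)).$$
Trajectories spend no time on that set. A difference quotient of $\Phi_t$ is the exponential of the time integral of the corresponding difference quotient of $G$. Dominated convergence therefore gives
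$$\log\Phi_t'(H(x))=at+O\Big(\int_0^tK(y,u)\,ds\Big), \tag{5.1}$$
where $y$ starts from $x$, and the constant is independent of $t$ and $u$.

For the lower bound, define $T$ by $e^{-\lambda T}=\varepsilon$. If a schedule is $\varepsilon$-optimal at $x$, its trajectory does not use $v=1$ up to time $T$, and $\int_0^TK\,dt\le1$. By (5.1), $\Phi_T'(H(x))\ge ce^{aT}$ with $c>0$ independent of $T$. On the other hand, the integral of $\Phi_T'$ over one period is $H(1)$. So all such $x$ lie in a set of measure $O(e^{-aT})=O(\varepsilon^{a/\lambda})$. This gives the lower bound for $N$.

For the upper bound, use from $w\in X$ the control $u(t)=\{x+t\}$, which is optimal from $x\in X$. Put
$$\rho_k=|\Phi_k(H(w))-\Phi_k(H(x))|,\qquad k=0,1,2,\dots$$
Every trajectory starting between $x$ and $w$ satisfies $|Y(t)-x-t|=O(\rho_k)$ on $[k,k+1]$. There $|y-u|=O(\rho_k)$, unless $x+t$ is within $O(\rho_k)$ of an integer. Since also $|y-u|\le1$,
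$$\int_k^{k+1}K\,dt=O(\min\{1,\rho_k\}). \tag{5.2}$$

By (5.1) and (5.2), there is a constant $M$ with
$$\rho_k\le\rho_0\exp\Big(ak+M\sum_{j<k}\rho_j\Big).$$
By induction, $\rho_k\le2\rho_0e^{ak}$ as long as $\rho_0e^{ak}\le(e^a-1)\log2/(2M)$. For larger $k$ we use the bound $1$ in (5.2). The cost from $w$ is thus at most a constant times
$$\sum_{k\ge0}e^{-\lambda k}\min\{1,\,|w-x|e^{ak}\}=O(|w-x|^{\lambda/a}).$$
Letting $x$ run through an $\varepsilon^{a/\lambda}$-net of $X$ and rescaling $\varepsilon$ gives $N(\varepsilon)=O(\varepsilon^{-a/\lambda})$. □
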